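# The worst-case size of approximations in convex-valued set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Rocktäschel approximate a set-valued optimization problem by weakly minimal solutions whose image sets, shifted by $-\varepsilon k^0$, dominate all image sets. We study how many solutions this takes. We consider continuous problems with a compact feasible set whose values are compact convex subsets of a fixed convex body in $\mathbb R^{d+1}$, $d\ge1$, ordered by a closed pointed solid convex cone. For the lower-type less, upper-type less and set less relations, we prove that the worst-case number is $\exp((\kappa_d\Omega+o(1))\varepsilon^{-d/2})$ as $\varepsilon\to0$. Here $\Omega$ is the supremum of an explicit curvature integral, and $\kappa_d$ depends only on the dimension. We determine $\kappa_d$, up to a factor polynomial in $d$, in terms of the optimal sphere packing density of $\mathbb R^d$. The multiobjective approach attains the optimal exponent once its functionals are rescaled. With Euclidean unit functionals, the sets certified by its known error bound are larger by a fixed power in the worst case.

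**Key Words: set-valued optimization, multiobjective optimization, lower bounds, metric entropy, sphere packing**

**Mathematics subject classifications (MSC 2010): 90C48, 90C29, 41A46, 52C17**

## 1 Introduction

In set-valued optimization with the set approach, each feasible point carries a set of outcomes, and points are compared by an order relation between these sets. Common choices are the lower-type less, upper-type less and set less relations, indexed below by $*\in\{l,u,s\}$. A problem usually has infinitely many optimal values, so a numerical method has to return a finite selection. The necessary size of this selection limits every such method.

In [11], problems with convex values are rewritten as vector optimization problems whose objectives are indexed by the dual cone. In [9], Eichfelder and Rocktäschel keep finitely many of these objectives. They introduce $(\varepsilon,k^0)$-approximations of the solution set and obtain them by approximating the resulting multiobjective problem. A scheme for nonconvex values is given in [8], and the two schemes are compared in [7]. To our knowledge, the number of solutions that an approximation must contain has not been estimated. For bounded single-valued problems in $\mathbb R^{d+1}$, the grid argument of [14] shows that $O(\varepsilon^{-d})$ solutions suffice.

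In this paper, we consider continuous problems on compact feasible sets with compact convex values in a convex body $D\subseteq\mathbb R^{d+1}$. As in [9], no bound is placed on the dimension of the decision space or on a modulus of continuity. Let $N^*(\varepsilon)$ be the worst-case size of a smallest approximation. For every closed pointed solid convex ordering cone we prove that

$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\log N^*(\varepsilon)=\kappa_d\,\Omega^*,\qquad \log2\le\frac{\kappa_d}{2^{-d/2}\rho_d}\le192\,d^2\log^2(28d).$$

The number $\Omega^*$, defined in (2.2), carries all dependence on the cone, on $k^0$, on $D$ and on the relation. The number $\rho_d$ is the largest density of a point set in $\mathbb R^d$ with mutual distances at least one. The formula also tells us how far [9, Theorem 3.15] can be improved in terms of size. For Euclidean norms a rescaling saves a fixed power, and after that no method can save another.

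The closest earlier results are the metric entropy estimates for convex sets of Dudley [6] and Bronshtein [4]. The order $\varepsilon^{-d/2}$ can be derived by their methods, with different constants in the two bounds. Our contribution is the existence and form of the limit, and the relation of $\kappa_d$ to sphere packing. Curvature integrals of a similar kind govern the best approximation of one smooth body by polytopes [16] and the number of convex lattice polygons in a planar body [2]. Our proofs use the encoding of smooth functions from [12], a halving argument from [1], and words of constant weight as in the theory of Sperner capacity [10].

Section 2 contains the definitions and tools. In Section 3 we estimate $\kappa_d$, prove the limit formula and apply it to the multiobjective approach. In Section 4 we compute $\Omega^*$ in examples.

## 2 Preliminaries

The following assumption is in force throughout.

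**Assumption 2.1** *Let $Y=\mathbb R^{d+1}$ with $d\ge1$, let $C\subseteq Y$ be a closed pointed convex cone, and let $k^0\in\operatorname{int}(C)$. Let $D\subseteq Y$ be compact and convex with nonempty interior, and let $*\in\{l,u,s\}$.*

We write $\mathcal K(D)$ for the family of nonempty compact convex subsets of $D$. It is compact in the Hausdorff metric. The set relations are

$$A\preccurlyeq^l_CB:\Longleftrightarrow B\subseteq A+C,\qquad A\preccurlyeq^u_CB:\Longleftrightarrow A\subseteq B-C,$$

and $A\preccurlyeq^s_CB$ means that both hold. Replacing $C$ by its interior gives $\prec^*_C$.

We call the problem $\min_{x\in S}F(x)$ *admissible* if $S$ is a nonempty compact subset of a normed space and $F\colon S\to\mathcal K(D)$ is continuous. A point $\bar x\in S$ is *weakly minimal* if no $x\in S$ satisfies $F(x)\prec^*_CF(\bar x)$.

**Definition 2.2** *A set $\mathcal A$ of weakly minimal solutions is an $(\varepsilon,k^0)$-approximation [9, Definition 3.14] if each $x\in S$ has some $\bar x\in\mathcal A$ with $F(\bar x)-\varepsilon k^0\preccurlyeq^*_CF(x)$. We denote by $N^*(\varepsilon)$ the supremum, over all admissible problems, of the least cardinality of such a set.*

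We choose linear coordinates $y=(y',y_{d+1})$ in which $k^0=(0,1)$. In these coordinates $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. All cubes are parallel to the axes. With the dual cone $C^*$, put

$$P:=\{p\in\mathbb R^d\mid(p,1)\in C^*\},\qquad D':=\{y'\mid y\in D\},\qquad g_A(p):=\max_{y\in A}\,(p^\top y'+y_{d+1}).$$

The sets $P$ and $D'$ are convex bodies. We fix $R\ge1$ with $P\subseteq R\mathbb B$ and $D\subseteq R\mathbb B$. For $A\in\mathcal K(D)$, the functions $g_A$ and $g_{-A}$ then belong to the class $\mathcal G$ of convex $R$-Lipschitz functions $g$ on $\mathbb R^d$ with $|g(0)|\le R$.

Let $\Sigma^l=\{-1\}$, $\Sigma^u=\{1\}$ and $\Sigma^s=\{-1,1\}$. By [11, Lemma 2.1],

$$A-\varepsilon k^0\preccurlyeq^*_CB\iff\psi^*(A,B):=\max_{\sigma\in\Sigma^*}\max_{p\in P}\sigma\big(g_{\sigma A}(p)-g_{\sigma B}(p)\big)\le\varepsilon.\tag{2.1}$$

We call a sequence $A_1,\dots,A_n$ in $\mathcal K(D)$ *$\varepsilon$-irredundant* if $\psi^*(A_i,A_j)>\varepsilon$ for all $i<j$. For $\varepsilon>0$, the greatest length $M^*(\varepsilon)$ of such a sequence is finite by compactness.

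**Lemma 2.3** *For every $\varepsilon>0$ we have $N^*(\varepsilon)\le M^*(\varepsilon)$.*

*Proof.* Fix $\sigma\in\Sigma^*$ and $p\in P$. Given $x\in S$, let $\bar x$ minimize $\sigma g_{\sigma F(\cdot)}(p)$ over the compact set $\{x'\in S\mid F(x')\preccurlyeq^*_CF(x)\}$. A point strictly dominating $\bar x$ would belong to this set and have a smaller value. Thus every feasible point is dominated by a weakly minimal one.

Now select weakly minimal solutions one at a time, as long as their values form an $\varepsilon$-irredundant sequence. When no further choice is possible, the selected points form an approximation by (2.1). □

By Aleksandrov's theorem, a convex function $g\colon\mathbb R^d\to\mathbb R$ has a second-order Taylor expansion almost everywhere. Its Hessian satisfies $\int_E\det\nabla^2g\le\operatorname{vol}(\partial g(E))$ for Borel sets $E$, see [13, Section 4]. For a continuous weight $\tau\colon P\to(0,\infty)$ we define

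$$J^*_\tau(A):=\sum_{\sigma\in\Sigma^*}\int_P\tau(p)^{-d/2}\sqrt{\det\nabla^2g_{\sigma A}(p)}\,dp,\qquad\Omega^*_\tau:=\sup_{A\in\mathcal K(D)}J^*_\tau(A).\tag{2.2}$$

We omit $\tau$ if $\tau\equiv1$. Since $\partial g_{\sigma A}$ takes values in $\sigma D'$, the Cauchy–Schwarz inequality gives

$$\int_E\sqrt{\det\nabla^2g_{\sigma A}}\le\sqrt{\operatorname{vol}(E)\operatorname{vol}(D')}.\tag{2.3}$$

Hence $\Omega^*_\tau$ is finite. It is positive because $D$ contains a ball.

Let $q(p):=\frac12\|p\|^2$, and let $g^c$ denote the convex conjugate of $g$. For finite convex functions with finite conjugates,

$$\sup(g_1^c-g_2^c)=\sup(g_2-g_1).\tag{2.4}$$

For finite convex $g$, the function $\hat g:=(g+q)^c$ is convex with a $1$-Lipschitz gradient, and $\nabla\hat g(z)=p$ holds exactly when $z\in p+\partial g(p)$. The difference $\phi$ of two convex functions with $1$-Lipschitz gradients satisfies

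$$|\phi(z+v)-\phi(z)-\nabla\phi(z)^\top v|\le\tfrac12\|v\|^2.\tag{2.5}$$

We also need two known partition results.

**Proposition 2.4** *[4] A uniformly bounded and uniformly Lipschitz family of convex functions on a cube in $\mathbb R^d$ can be partitioned into $\exp(O(\varepsilon^{-d/2}))$ classes of diameter at most $\varepsilon$ in the supremum norm.*

A *test* on a set $\mathcal C$ gives each element the outcome $0$, the outcome $1$, or no outcome. A set $I$ of tests is *shattered* by $\mathcal C$ if every pattern in $\{0,1\}^I$ is realized by an element of $\mathcal C$. The next lemma is the halving argument of [1], and we include its proof.

**Lemma 2.5** *Consider finitely many tests on a nonempty set $\mathcal C$, and let $s(\mathcal C)$ be the number of shattered sets. Then $\mathcal C$ has a partition, indexed by sets of at most $\log_2s(\mathcal C)$ tests, such that no test takes both outcomes on one class.*

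*Proof.* Let $\mathcal C'\subseteq\mathcal C$, and let $\mathcal C'_0,\mathcal C'_1$ be the subsets on which a test $i$ has the outcomes $0,1$. Neither subset shatters a set containing $i$. If both shatter $I$, then $\mathcal C'$ shatters $I\cup\{i\}$. Hence $s(\mathcal C')\ge s(\mathcal C'_0)+s(\mathcal C'_1)$.

Given $v\in\mathcal C$, start with $\mathcal C'=\mathcal C$ and go through the tests in a fixed order. Predict the outcome $o$ with the larger value $s(\mathcal C'_o)$, taking $o=0$ in a tie. If $v$ has the outcome $1-o$, mark the test and replace $\mathcal C'$ by $\mathcal C'_{1-o}$. Each mark at least halves $s(\mathcal C')$, and $s(\mathcal C')\ge1$ since $v\in\mathcal C'$. Elements with the same marked tests receive the same predictions, so they never have opposite outcomes. □

## 3 The size of approximations

### 3.1 A model problem

The constant $\kappa_d$ counts convex perturbations of a paraboloid.

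**Definition 3.1** *For an open cube $Z\subseteq\mathbb R^d$, let $\mathcal W(Z)$ consist of the functions $w\colon\mathbb R^d\to\mathbb R$ with compact support in $Z$ for which $q+w$ is convex. Let $b(t)$ be the supremum of the lengths of sequences $w_1,\dots,w_n$ in $\mathcal W((0,t)^d)$ with $\sup(w_i-w_j)>1$ for all $i<j$. We set*

$$\kappa_d:=\sup_{t>0}t^{-d}\log b(t).$$

The next lemma shows that the same constant applies to several cubes and to both signs.

**Lemma 3.2** *We have $\kappa_d=\lim_{t\to\infty}t^{-d}\log b(t)$. Moreover, let $Z_1,\dots,Z_k$ be open cubes of total volume $V$, let $\sigma_\nu\in\{-1,1\}$, and let $w_{i\nu}\in\mathcal W(Z_\nu)$ for $i=1,\dots,n$. If for all $i<j$ there is $\nu$ with $\sup\sigma_\nu(w_{i\nu}-w_{j\nu})>\varepsilon$, then $\log n\le\kappa_dV\varepsilon^{-d/2}$.*

*Proof.* Outside the support of $w\in\mathcal W(Z)$, the gradient of $q+w$ is the identity, and so $(q+w)^c=q$ there. Thus $w\mapsto(q+w)^c-q$ maps $\mathcal W(Z)$ into itself. By (2.4) we may therefore assume that all $\sigma_\nu$ equal $1$. By the scaling $w\mapsto\lambda^2w(\cdot/\lambda)$ we may assume $\varepsilon=1$.

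Cut $(0,t)^d$ into $k$ slabs of widths $t\operatorname{vol}(Z_\nu)/V$. For some $r=(1-o(1))t^d/V$, the $\nu$-th slab contains $r$ disjoint translates of $Z_\nu$ for each $\nu$. Given a word $(i_1,\dots,i_r)\in\{1,\dots,n\}^r$, place $w_{i_a\nu}$ in the $a$-th translate of $Z_\nu$ and add all these functions. Convexity is a local property, so the sum lies in $\mathcal W((0,t)^d)$.

Ordering the words lexicographically shows that $b(t)\ge n^r$. Hence $\log n\le V\liminf_{t\to\infty}t^{-d}\log b(t)$. This proves the second claim, and the case $k=1$ proves the first. □

Let $\rho_d:=\lim_{t\to\infty}t^{-d}n(t)$, where $n(t)$ is the largest number of points in $[0,t]^d$ with mutual distances at least one. Then $\rho_d\ge1$. Also $\rho_d=2^d\Delta_d/\omega_d$, where $\Delta_d$ is the optimal sphere packing density and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$, see [5].

**Theorem 3.3** *For every $d\ge1$,*

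$$(\log2)\,2^{-d/2}\rho_d\le\kappa_d\le192\,d^2\log^2(28d)\,2^{-d/2}\rho_d.$$

*Proof.* For the lower bound let $1<\alpha<2$, and take points $p_1,\dots,p_n\in[2,t-2]^d$ with mutual distances at least $\sqrt{2\alpha}$. For $I\subseteq\{1,\dots,n\}$ put

$$w_I(p):=\max\big(\{0\}\cup\{\alpha-q(p-p_i)\mid i\in I\}\big).$$

The function $q+w_I$ is a maximum of $q$ and affine functions, so $w_I\in\mathcal W((0,t)^d)$. Moreover, $w_I(p_i)$ equals $\alpha$ for $i\in I$ and $0$ otherwise. Listing the subsets by nonincreasing cardinality gives $b(t)\ge2^n$. Now let $t\to\infty$ and $\alpha\to1$.

For the upper bound, let $\mathcal V_T$ be the family of convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient that equal $q/2$ outside $(0,T)^d$. Let $e^{H(T)}$ be the least number of classes of diameter at most $1$ in a partition of $\mathcal V_T$. It is finite by the Arzelà–Ascoli theorem. By (2.4), the map $w\mapsto(2q+w)^c$ embeds $\mathcal W((0,t)^d)$ isometrically into $\mathcal V_{2t}$. Thus $\log b(t)\le H(2t)$.

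By scaling, $\mathcal V_T$ has a partition into $e^{H(T/2)}$ classes of diameter at most $4$. We fix one class $\mathcal C$ and refine it. Put $\delta:=1/(16d)$ and $\Lambda:=(\delta/\sqrt d)\mathbb Z^d$, so that every point is within $\delta/2$ of $\Lambda$. A triple $(z,a,c)\in\Lambda\times\Lambda\times\delta\mathbb Z$ defines a test as follows. If $\|\nabla v(z)-a\|\le\delta$, then $v$ has the outcome $0$ when $v(z)\le c$ and the outcome $1$ when $v(z)\ge c+1-2\delta$. In all other cases there is no outcome. We keep only the tests that take both outcomes on $\mathcal C$.

*The tests detect distances greater than $1$.* Let $v,v'\in\mathcal C$ with $\sup(v-v')>1$. At a maximizer of $v-v'$ the two gradients agree. Choose $z\in\Lambda$ within $\delta/2$ of the maximizer and $a\in\Lambda$ within $\delta/2$ of the common gradient. By (2.5), $v(z)-v'(z)>1-\delta$. For $c\in\delta\mathbb Z\cap[v'(z),v'(z)+\delta)$, the outcomes of $v$ and $v'$ are $1$ and $0$.

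*Shattered sets are small.* Take two tests of a shattered set, located at $z_1$ and $z_2$, and let $r:=\|z_1-z_2\|$. Let $\phi$ be the difference of functions realizing the patterns $(1,0)$ and $(0,1)$. Then

$$\phi(z_1)\ge1-2\delta,\qquad\phi(z_2)\le-(1-2\delta),\qquad\|\nabla\phi(z_i)\|\le2\delta.$$

Applying (2.5) from both points to their midpoint gives $1-2\delta\le\delta r+r^2/8$, and hence $r\ge\sqrt8(1-4\delta)$. Since $(1-4\delta)^d\ge3/4$, for large $T$ every shattered set has at most $k:=2\rho_d8^{-d/2}T^d$ elements.

*There are few tests.* For a test that we kept, $z$ lies in $(0,T)^d$. Given $z$, the number $c$ lies in an interval of length $4$. By (2.5), gradients of members of $\mathcal C$ differ by at most $4$, so $a$ lies in a ball of radius $5$. With $\lambda:=4d\log(28d)$, the number $n$ of tests therefore satisfies

$$n\le(16d^{3/2}T)^d\cdot65d\cdot(161d^{3/2})^d\le(21d)^{4d}T^d\le e^\lambda k.$$

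Consequently, there are at most $e^{\lambda j}(1+e^{-\lambda})^n\le e^{\lambda j+k}$ sets of at most $j$ tests. In particular, $\log_2s(\mathcal C)\le2(\lambda+1)k$. Lemma 2.5 now splits $\mathcal C$ into at most $e^{(2\lambda^2+2\lambda+1)k}\le e^{3\lambda^2k}$ classes of diameter at most $1$. For large $T$ we obtain

$$H(T)\le H(T/2)+6\lambda^2\rho_d8^{-d/2}T^d.$$

Summation along $T=2^j$ gives $H(T)\le12\lambda^2\rho_d8^{-d/2}T^d+O(1)$ for these $T$. By Lemma 3.2, $\kappa_d\le2^d\cdot12\lambda^2\rho_d8^{-d/2}$, which is the claim. □

### 3.2 The lower bound

We now insert small copies of the model problem into the support function of a convex set. The weight $\tau$ will be needed in Section 3.4.

**Proposition 3.4** *Let $\tau\colon P\to(0,\infty)$ be continuous. There are finite families $\mathcal F_\varepsilon\subseteq\mathcal K(D)$ with*

$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\log|\mathcal F_\varepsilon|\ge\kappa_d\Omega^*_\tau$$

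*such that every ordered pair of distinct sets $B,B'\in\mathcal F_\varepsilon$ satisfies*

$$\sigma\big(g_{\sigma B}(p)-g_{\sigma B'}(p)\big)>\varepsilon\tau(p)\quad\text{for some }\sigma\in\Sigma^*,\ p\in P.\tag{3.1}$$

*Proof.* It suffices to reach the rate $t^{-d}(\log b(t))(J^*_\tau(A)-\theta)$ for arbitrary $A\in\mathcal K(D)$ and $t,\theta>0$.

We first regularize $A$. A homothety with ratio close to $1$ moves $A$ into $\operatorname{int}(D)$ and changes $J^*_\tau(A)$ arbitrarily little. Let $h_A$ be the support function of $A$, so that $g_{\sigma A}(p)=h_A(\sigma(p,1))$. With a standard mollifier $\varphi_\delta$ on $\mathbb R^d$, the function

$$\xi\mapsto\int h_A(\xi'-\xi_{d+1}v,\xi_{d+1})\varphi_\delta(v)\,dv+\delta\|\xi\|$$

is sublinear. It is the support function of a set $A_\delta$, and $A_\delta\to A$ as $\delta\to0$. The function $g_{\sigma A_\delta}$ is the mollification of $g_{\sigma A}$ plus $\delta\sqrt{1+\|p\|^2}$. Its Hessian is positive definite, and it converges to $\nabla^2g_{\sigma A}$ wherever $g_{\sigma A}$ has a second-order expansion. By Fatou's lemma, we may thus assume that $A\subseteq\operatorname{int}(D)$ and that $g_A$ and $g_{-A}$ are smooth with positive definite Hessians.

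Choose finitely many disjoint open cubes $Z_\nu$ with closures in $\operatorname{int}(P)$, and positive definite matrices $H_{\sigma\nu}$ with $\nabla^2g_{\sigma A}\succeq H_{\sigma\nu}$ on $Z_\nu$. Put $\tau_\nu:=\sup_{Z_\nu}\tau$. By continuity, the choice can be made so that

$$V:=\sum_{\sigma\in\Sigma^*}\sum_\nu\operatorname{vol}(Z_\nu)\,\tau_\nu^{-d/2}\sqrt{\det H_{\sigma\nu}}\ge J^*_\tau(A)-\theta.$$

For each pair $(\sigma,\nu)$, pack $Z_\nu$ with disjoint translates of $\sqrt{\varepsilon\tau_\nu}\,H_{\sigma\nu}^{-1/2}(0,t)^d$. We call them slots. Their total number is $n=(1+o(1))Vt^{-d}\varepsilon^{-d/2}$.

Let $w_1,\dots,w_b$ be a sequence as in Definition 3.1 with $b=b(t)$. A word assigns a letter $i\in\{1,\dots,b\}$ to each slot. For a slot of type $(\sigma,\nu)$ with corner $p_0$ and letter $i$, add

$$\varepsilon\tau_\nu\,w\big(H_{\sigma\nu}^{1/2}(p-p_0)/\sqrt{\varepsilon\tau_\nu}\big)$$

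to $g_{\sigma A}$, where $w=w_i$ if $\sigma=1$ and $w=w_{b+1-i}$ if $\sigma=-1$. The modified functions are convex, since $q+w$ is convex and $\nabla^2g_{\sigma A}\succeq H_{\sigma\nu}$ on the slot.

Modify $h_A$ accordingly, by positive homogeneity. The result is convex on both open half-spaces $\pm\xi_{d+1}>0$, and it equals $h_A$ near each nonzero point with $\xi_{d+1}=0$. It is therefore convex along all lines that miss the origin, and by continuity it is convex. So it is the support function of a set at distance $O(\varepsilon)$ from $A$. This set lies in $D$ for small $\varepsilon$, uniformly over all words.

At least $b^n/(bn)$ words have the same sum of letters. For any ordered pair of distinct such words, there is a slot in which the first has the smaller letter. This slot contains a point as in (3.1). These words give the required rate. □

For $\tau\equiv1$, take a problem with a finite feasible set whose values are the members of $\mathcal F_\varepsilon$, each taken once. By (2.1) and (3.1), every $(\varepsilon,k^0)$-approximation contains all feasible points. Hence

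$$\liminf_{\varepsilon\to0}\varepsilon^{d/2}\log N^*(\varepsilon)\ge\kappa_d\Omega^*.\tag{3.2}$$

**Remark 3.5** For each $\eta>0$, one fixed admissible problem needs at least $\exp((\kappa_d\Omega^*-\eta)\varepsilon^{-d/2})$ solutions for all small $\varepsilon$. To see this, fix $A$, $t$ and the cubes above so that the rate exceeds $\kappa_d\Omega^*-\eta$. In the unused part of $P$, choose disjoint balls $U_j$ with radii proportional to $j^{-2}$. Fix $\sigma\in\Sigma^*$. For each $B$ in the family built for $\varepsilon_j=j^{-5}$, subtract from $\sigma g_{\sigma B}$ a smooth bump of height $2\varepsilon_j$ supported in $U_j$. The bump has Hessian $O(1/j)$, so convexity is preserved for large $j$.

These families form a sequence of sets converging to $A$. Together with $A$, they define an admissible problem on $\{0\}\cup\{1/n\mid n\ge1\}$. For $\varepsilon\le\varepsilon_j$, every approximation contains the whole $j$-th family. The claim follows because $\varepsilon_{j+1}/\varepsilon_j\to1$.

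### 3.3 The upper bound

For the converse, we cut an irredundant sequence into pieces and move them into the model problem. This works where the functions are nearly quadratic. The following lemma shows that the remaining part of $P$ is negligible, however singular the functions are there.

**Lemma 3.6** *For each $\theta>0$ there is $\mu>0$ with the following property. If $E\subseteq P$ is compact with $\operatorname{vol}(E)<\mu$, then for all small $\varepsilon$ the family $\mathcal G$ has a partition into at most $\exp(\theta\varepsilon^{-d/2})$ classes such that any two functions in one class differ by at most $\varepsilon$ on $E$.*

*Proof.* Let $K\ge2$ be a constant to be chosen, and let $h:=K\sqrt\varepsilon\le1$. Implied constants depend only on $d$ and $R$. We call the closed cubes of the grid $h\mathbb Z^d$ that meet $2R\mathbb B$ cells. There are $O(h^{-d})$ cells. We build the partition in three stages.

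First, the functions $\hat g$, $g\in\mathcal G$, are uniformly bounded and uniformly Lipschitz on $[-2R-2,2R+2]^d$. Proposition 2.4 gives $\exp(O(h^{-d}))$ classes in which they differ by at most $h^2$ on this cube. By (2.5), their gradients then differ by at most $3h$ on the cells.

Second, call a cell $Q$ *heavy* for $g$ if $\nabla\hat g(Q)$ meets $E$ and $\nabla\hat g(\operatorname{int}(Q))$ contains a ball of radius $\varepsilon/(2\sqrt d\,h)$. The images of different open cells meet only in points where $g$ is not differentiable, and these form a null set. The image of a heavy cell lies in $E+\sqrt d\,h\mathbb B$, which has volume less than $\mu$ for small $\varepsilon$. So there are $O(\mu K^d\varepsilon^{-d/2})$ heavy cells. We refine the partition according to the set of heavy cells, at the cost of another factor $\exp(O(h^{-d}))$.

Third, for a given class let $G$ be the union of its heavy cells and the boundaries of all cells. The set $G$ contains a $\frac12\sqrt\varepsilon$-net of size $O((K^{-1}+\mu K^{2d})\varepsilon^{-d/2})$. We refine so that, at each net point, the values of the functions $\hat g$ differ by at most $\varepsilon/8$ and their gradients by at most $\frac12\sqrt\varepsilon$. By the first stage, this costs a factor $O(K^{d+2})$ per net point. By (2.5), any $g_1,g_2$ in one class now satisfy $|\hat g_1-\hat g_2|\le\varepsilon/2$ on $G$.

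With $\mu:=K^{-2d-1}$, the logarithm of the number of classes is $O(\varepsilon^{-d/2}K^{-1}\log K)$. We fix $K$ so that this is at most $\theta\varepsilon^{-d/2}$.

It remains to compare $g_1,g_2$ from one class at a point $p\in E$. We use the argument of Aleksandrov's maximum principle. Take $z\in p+\partial g_1(p)$, so that $\|z\|\le2R$. The Fenchel inequality gives

$$g_1(p)-g_2(p)\le\hat g_2(z)-\hat g_1(z).$$

Suppose that the right side exceeds $\varepsilon$. Then $z\notin G$, so $z$ is interior to a cell $Q$ that is not heavy. Let $a$ be the affine tangent of $\hat g_2$ at $z$. For $\|v\|\le\varepsilon/(2\sqrt d\,h)$, the function $\hat g_1-a-v^\top(\cdot-z)$ is at least $-\varepsilon$ on the boundary of $Q$ and less than $-\varepsilon$ at $z$. It has an interior minimizer, and so $\nabla a+v\in\nabla\hat g_1(\operatorname{int}(Q))$. Since also $\nabla\hat g_1(z)=p\in E$, the cell $Q$ is heavy. This is a contradiction. □

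The next lemma turns nearly quadratic functions into members of the model class.

**Lemma 3.7** *For each $\theta\in(0,1)$ there is $\gamma>0$ with the following property. To each convex $g$ with $|g-q|\le\gamma$ on $[-2,2]^d$ one can assign $\mathcal Tg\in\mathcal W((-1-\theta,1+\theta)^d)$ so that*

$$\mathcal Tg_1-\mathcal Tg_2=\frac{g_1-g_2}{1+\theta}\quad\text{on }[-1,1]^d.$$

*Proof.* Let $\beta$ be smooth, equal to $1$ on $[-1,1]^d$, and compactly supported in $(-1-\theta,1+\theta)^d$. Choose $\gamma$ so that $\theta q+2\gamma\beta$ is convex. On $[-2,2]^d$ consider the convex function

$$U:=\max\{g+\theta q+2\gamma\beta-\gamma,\ (1+\theta)q\}.$$

It equals the first entry on $[-1,1]^d$ and the second outside the support of $\beta$. Put $\mathcal Tg:=U/(1+\theta)-q$ and extend it by zero. □

These lemmas give the main result.

**Theorem 3.8** *Under Assumption 2.1,*

$$\lim_{\varepsilon\to0}\varepsilon^{d/2}\log N^*(\varepsilon)=\lim_{\varepsilon\to0}\varepsilon^{d/2}\log M^*(\varepsilon)=\kappa_d\,\Omega^*.$$

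*Proof.* By Lemma 2.3 and (3.2), only the upper bound for $M^*$ is left. Fix $\theta\in(0,1)$, and take $\mu$ and $\gamma$ from Lemmas 3.6 and 3.7. We claim that each $A\in\mathcal K(D)$ has a neighborhood in which, for small $\varepsilon$, the length $n$ of every $\varepsilon$-irredundant sequence satisfies

$$\varepsilon^{d/2}\log n\le2\theta+\kappa_d(1+\theta)^{3d/2}\big(\Omega^*+2\theta\operatorname{vol}(P)\big).\tag{3.3}$$

Finitely many such neighborhoods cover $\mathcal K(D)$, and subsequences of irredundant sequences are irredundant. So the theorem follows from the claim by letting $\varepsilon\to0$ and then $\theta\to0$.

Fix $\sigma\in\Sigma^*$ and write $g=g_{\sigma A}$. Almost every $p\in\operatorname{int}(P)$ is a Lebesgue point of $\sqrt{\det\nabla^2g}$ at which $g$ has a second-order expansion. For each such $p$, choose a positive definite $H\succeq\nabla^2g(p)$ with $\sqrt{\det H}<\sqrt{\det\nabla^2g(p)}+\theta$. For $r>0$ put $Z:=p+rH^{-1/2}[-1,1]^d$. For $B\in\mathcal K(D)$ define the convex function

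$$\tilde g_B(\xi):=r^{-2}\Big(g_{\sigma B}(p+v)-g(p)-\nabla g(p)^\top v+\tfrac12v^\top\big(H-\nabla^2g(p)\big)v\Big),\qquad v=rH^{-1/2}\xi.$$

For all small $r$ we have $Z\subseteq P$ and

$$|\tilde g_A-q|\le\gamma/2\ \text{ on }[-2,2]^d,\qquad(2r)^d=\operatorname{vol}(Z)\sqrt{\det H}\le\int_Z\big(\sqrt{\det\nabla^2g}+\theta\big).\tag{3.4}$$

The shape of $Z$ depends only on $p$, so Vitali's covering theorem for regular families [15, Chapter IV] applies. It gives finitely many disjoint sets $Z$ as in (3.4) whose interiors cover $P$ up to a compact set $E_\sigma$ of volume less than $\mu$.

Do this for each $\sigma\in\Sigma^*$. Denote the selected sets by $Z_\nu$, with parameters $r_\nu,\sigma_\nu$ and functions $\tilde g_{B,\nu}$. By (3.4),

$$\sum_\nu(2r_\nu)^d\le\Omega^*+2\theta\operatorname{vol}(P).$$

As the neighborhood of $A$ we take all $B$ with $|\tilde g_{B,\nu}-q|\le\gamma$ on $[-2,2]^d$ for every $\nu$.

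Consider an $\varepsilon$-irredundant sequence of length $n$ in this neighborhood. By Lemma 3.6, it has a subsequence $A_1,\dots,A_{n'}$ with $n'\ge n\exp(-2\theta\varepsilon^{-d/2})$ and $|g_{\sigma A_i}-g_{\sigma A_j}|\le\varepsilon$ on $E_\sigma$ for all $i,j$ and all $\sigma\in\Sigma^*$. Hence, for $i<j$, the maximum defining $\psi^*(A_i,A_j)$ is attained with some sign $\sigma_\nu$ at a point of $Z_\nu$. Put

$$w_{i\nu}:=r_\nu^2\,(\mathcal T\tilde g_{A_i,\nu})(\cdot/r_\nu).$$

This function belongs to the model class of a cube of side $2(1+\theta)r_\nu$. By Lemma 3.7, for all $i<j$ there is $\nu$ with $\sup\sigma_\nu(w_{i\nu}-w_{j\nu})>\varepsilon/(1+\theta)$. Lemma 3.2 yields

$$\log n'\le\kappa_d(1+\theta)^{3d/2}\varepsilon^{-d/2}\sum_\nu(2r_\nu)^d,$$

which proves (3.3). □

### 3.4 Consequences for the multiobjective approach

The multiobjective problem of [9] uses finitely many functionals $\ell\in C^*\setminus\{0\}$. Its objective $f$ has the components $\min_{y\in F(x)}\ell(y)$ for $*=l$, the components $\max_{y\in F(x)}\ell(y)$ for $*=u$, and both kinds for $*=s$. Its weakly minimal solutions are weakly minimal for the set-valued problem [9, Theorem 3.6]. A set $\mathcal A$ of them is an $\varepsilon_2$-approximation if each $x\in S$ has some $\bar x\in\mathcal A$ with $f(\bar x)\le f(x)+\varepsilon_2$ componentwise.

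In [9, Theorem 3.15], the functionals of each kind form an $\varepsilon_1$-net of $K^*=\{\ell\in C^*\mid\|\ell\|_{Y^*}=1\}$. Such a set $\mathcal A$ is then shown to be an $(\tilde\varepsilon,k^0)$-approximation for

$$\tilde\varepsilon=\frac{\varepsilon_2+2L^*\varepsilon_1}{\min_{\ell\in K^*}\ell(k^0)},\tag{3.5}$$

where $L^*$ is a common Lipschitz constant of the components as functions of $\ell$.

**Corollary 3.9** *Under Assumption 2.1, the following statements hold as $\varepsilon\to0$.*

*(i) Use the functionals $(p,1)$, where $p$ runs through a finite $\varepsilon^2/(2R)$-net of $P$. For every admissible problem, the multiobjective problem has an $(\varepsilon-\varepsilon^2)$-approximation with at most $N^*(\varepsilon)^{1+o(1)}$ elements, and this set is an $(\varepsilon,k^0)$-approximation.*

*(ii) Let the norm of $Y$ come from an inner product. There is $c>0$ such that, for all small $\varepsilon$, some admissible problem has the following property: every set certified by (3.5) with $\tilde\varepsilon\le\varepsilon$ has at least $N^*(\varepsilon)^{1+c}$ elements.*

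*Proof.* For (i), put $\varepsilon_2=\varepsilon-\varepsilon^2$. Select weakly minimal solutions $x_1,x_2,\dots$ of the multiobjective problem for as long as possible, subject to $f(x_i)\not\le f(x_j)+\varepsilon_2$ for $i<j$. Their values are $\varepsilon_2$-irredundant. By Theorem 3.8, there are at most $M^*(\varepsilon_2)=N^*(\varepsilon)^{1+o(1)}$ of them. As in Lemma 2.3, they form an $\varepsilon_2$-approximation. The differences in (2.1) are $2R$-Lipschitz in $p$, so the points also form an $(\varepsilon,k^0)$-approximation.

For (ii), put $\tau(p):=\|(p,1)\|_{Y^*}/\max_{p'\in P}\|(p',1)\|_{Y^*}$. Let $\mathcal A$ be certified and let $x\in S$. Then the components of some $\bar x\in\mathcal A$ exceed those of $x$ by at most $\varepsilon_2+2L^*\varepsilon_1$, for all $\ell\in K^*$. By (3.5) and homogeneity,

$$\sigma(g_{\sigma F(\bar x)}-g_{\sigma F(x)})\le\varepsilon\tau\quad\text{on }P\text{ for all }\sigma\in\Sigma^*.$$

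For the problem whose values are the sets of Proposition 3.4, this forces $\mathcal A=S$. It therefore suffices to prove $\Omega^*_\tau>\Omega^*$.

Since $\tau^2$ is strictly convex, $\tau<1$ on $\operatorname{int}(P)$. By (2.3), there is a compact set $P_1\subseteq\operatorname{int}(P)$ whose complement in $P$ contributes at most $\Omega^*/2$ to $J^*(A)$ for every $A$. On $P_1$ we have $\tau^{-d/2}\ge1+c'$ for some $c'>0$. Hence $J^*_\tau(A)\ge J^*(A)+c'(J^*(A)-\Omega^*/2)$, and so $\Omega^*_\tau\ge(1+c'/2)\Omega^*$. □

## 4 Examples

Inequality (2.3) gives

$$\Omega^*\le|\Sigma^*|\sqrt{\operatorname{vol}(P)\operatorname{vol}(D')}.\tag{4.1}$$

Equality holds in the first two examples. The third shows that the inequality can be strict and that $\Omega^l$ and $\Omega^u$ can differ.

**Example 4.1** Let $C=\{y\mid\|y'\|\le y_{d+1}\}$ and $D=L\mathbb B$, so that $P$ is the unit ball. The set $A=\{y\mid2L|y_{d+1}|\le L^2-\|y'\|^2\}$ lies in $D$, and $g_{\pm A}(p)=L(1+\|p\|^2)/2$ on $P$. It attains (4.1), and therefore

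$$\log N^*(\varepsilon)\sim|\Sigma^*|\,\kappa_d\,\omega_d\,(L/\varepsilon)^{d/2}.$$

By Theorem 3.3, the coefficient $\kappa_d\omega_d$ equals $2^{d/2}\Delta_d$ up to a factor polynomial in $d$. For $d=1$, a rotation gives the cone $\mathbb R^2_+$ and the direction $k^0=(1,1)/\sqrt2$ of the numerical examples in [9]. In that case the logarithm is asymptotic to $2\kappa_1\sqrt{L/\varepsilon}$ for $*\in\{l,u\}$ and to $4\kappa_1\sqrt{L/\varepsilon}$ for $*=s$.

**Example 4.2** Let $C$ be any cone as in Assumption 2.1, and let $D=D_0+[-T,T]k^0$ for a convex body $D_0$. We show that (4.1) is an equality for large $T$.

By Brenier's theorem [3], for $\sigma=\pm1$ there is a convex function $g_\sigma$ on $\operatorname{int}(P)$ whose gradient carries the uniform distribution on $P$ to that on $\sigma D'$. By [13, Section 4], $\det\nabla^2g_\sigma=\operatorname{vol}(D')/\operatorname{vol}(P)$ almost everywhere. Let $B_\sigma$ be the closed convex hull of the points $(\nabla g_\sigma(p),\,g_\sigma(p)-p^\top\nabla g_\sigma(p))$ with $\nabla g_\sigma(p)\in\sigma D'$. This set is compact, and $g_{B_\sigma}=g_\sigma$ on $\operatorname{int}(P)$. For large $t$, the set

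$$A=\operatorname{conv}\big((B_1+tk^0)\cup(-B_{-1}-tk^0)\big)$$

satisfies $g_{\sigma A}=g_\sigma+t$ on $\operatorname{int}(P)$. It lies in $D$ for large $T$, and it attains (4.1).

For instance, let $m=d+1$, $C=\mathbb R^m_+$, $k^0=(1,\dots,1)$ and $D_0=[0,1]^m$. In the coordinates $y'_i=y_i-y_m$ we have $\operatorname{vol}(P)=1/d!$ and $\operatorname{vol}(D')=m$. Thus $\Omega^l=\Omega^u=\frac12\Omega^s=\sqrt{m/d!}$ for large $T$.

**Example 4.3** Let $d=1$, $C=\{y\mid|y_1|\le y_2\}$ and $D=\{y\mid|y_1|-1\le y_2\le0\}$. The set $\{y\mid(y_1^2-1)/2\le y_2\le0\}$ attains (4.1) for $*=l$, so $\Omega^l=2$.

For $*=u$, let $A\in\mathcal K(D)$ and $g=g_A$, and let $y^\pm\in A$ attain $g(\pm1)$. Convexity gives $\int_{-1}^1g''\le y_1^+-y_1^-$ and $\int_{-1}^1|p|g''\le2g(0)-y_2^+-y_2^-$. Since $A\subseteq D$, adding these yields $\int_{-1}^1(1+|p|)g''\le2$. By the Cauchy–Schwarz inequality, $J^u(A)\le2\sqrt{\log2}$.

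Equality holds for the even function with $g(0)=g'(0)=0$ and $g''(p)=(1+|p|)^{-2}/\log2$. On $P$ this function equals $g_A$ for the convex hull $A$ of the points $(g'(p),g(p)-pg'(p))$, $|p|\le1$, all of which lie in $D$. Hence $\Omega^u=2\sqrt{\log2}$, and

$$N^u(\varepsilon)=N^l(\varepsilon)^{\sqrt{\log2}+o(1)}.$$

## 5 Conclusion and Outlook

For continuous problems on compact sets with compact convex values in a fixed finite-dimensional body, we found the leading term of the logarithm of the worst-case size of an $(\varepsilon,k^0)$-approximation. The multiobjective approach attains this term when its functionals are normalized by $\ell(k^0)=1$.

We have not computed $\kappa_d$ exactly, even for $d=1$. By Theorem 3.3, determining it up to subexponential factors in $d$ is equivalent to doing so for the sphere packing density. Our proof also gives no rate for the $o(1)$ term. Finally, the lower bound concerns the full class of admissible problems, and a fixed Lipschitz map on a compact subset of $\mathbb R^n$ needs only $O(\varepsilon^{-n})$ solutions. We do not know whether a limit formula, possibly with a smaller constant, holds for maps with a convex graph and arbitrarily many variables.
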